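# Hip Energized Monopedal Hopping on a Stiff Leg: Stability of the Full Lagrangian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Rozen-Levy, McMahon and Koditschek introduced a monoped controller in which one hip motor both balances the body and replaces the energy lost in the leg. Their stability theorem concerns a simplified model and rests on a conjecture. We analyze their control laws on the unsimplified, pinned toe Lagrangian dynamics, for sufficiently large leg stiffness $k$.

First, we take a fixed damping coefficient, a mass center offset of order $k^{-1/2}$, and gains in explicit ranges. We prove that every forward speed and apex height satisfying an explicit offset inequality is attained by a periodic gait, and we compute a number whose sign, when nonzero, decides its stability. Under the basic controller, a gait with forward speed $v$ and vertical launch speed $w$ is exponentially stable if $w^2<c\,(gr_0+v^2)$ and unstable if the inequality is reversed. Here $r_0$ is the leg length and $0.189<c<0.234$ is explicit. An energy feedback gain above an explicit bound removes this limit.

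Second, we allow any damping ratio in $(0,1)$ and any forward offset shorter than the leg. With one term of the stepping law changed and suitably chosen gains, there is an exponentially stable gait that attracts any prescribed compact set of forward, upward launch velocities, provided the other states start near their nominal values. The stiffness thresholds are not quantified.

## 1 Introduction

A monoped with a passive, damped leg must draw all of its energy from the hip, and the same torque must keep its body from tipping. Rozen-Levy, McMahon and Koditschek (2026), henceforth RMK, reconcile these demands by placing the mass center ahead of the hip. Holding the pitch then takes a net torque, that torque does work, and a stepping law redirects the work into the leg spring. They demonstrate the strategy on the Penn Jerboa.

Theorem 1 of RMK asserts local stability of this gait for a 3 DoF spring-loaded inverted pendulum (SLIP) with attitude. It uses eighteen assumptions (their Tables 3–5) and an unproved input-output property (their Conjecture 1). Some assumptions, such as a stiff leg, only restrict parameters. Others change the equations: they freeze the stance and flight times, delete coupling terms, and replace the leg force in the pitch equation by a fitted constant. The theorem therefore leaves open whether the mechanical system itself is stable.

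This paper treats that question for stiff legs. We keep the contact model of RMK, a pinned toe with liftoff at rest length, and we alter no term of the equations of motion.

### 1.1 Background Literature

Ankaralı and Saranlı (2010) study a damped, hip actuated point mass through an approximate return map. Maus et al. (2010) stabilize a trunk in simulation by directing the ground force through a virtual pivot point. RMK combine Raibert-style stepping (Raibert 1986) with hybrid averaging (De et al. 2018), and theirs is the closest result to ours.

Two works treat unsimplified trunk models. Poulakakis and Grizzle (2009) prove stable running by embedding SLIP as hybrid zero dynamics, using a leg actuator as well as the hip. Our second theorem borrows their idea of reducing to a constant posture by fast feedback. Sever et al. (2026) show that a ground force through the mass center decouples the pitch exactly. They also observe that a forward lean pushes an undamped runner along a neutral family of gaits toward higher energy. Their stride regulator varies the leg damping, including to negative values, and its multipliers are computed numerically. Here the leg is passive and strictly dissipative.

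Expansion in large stiffness has been used for the conservative point mass, for example by Płociniczak and Wróblewska (2019). Our other tools, Lyapunov–Schmidt reduction and the Jury test, are classical.

### 1.2 Contributions

| Result | Dynamics | Regime (stiff leg throughout) | Conclusion |
|---|---|---|---|
| RMK Theorem 1 | Simplified | Small damping and offset | Local stability, given a conjecture |
| Theorem 1 | Full | Damping ratio and offset $O(k^{-1/2})$ | Stability and instability criterion; basin uniform in $k$ |
| Theorem 2 | Full | Damping ratio below 1; offset below leg length; modified stepping | Stability, semi-global in launch velocity |

**Stability Without Model Simplification.** Theorem 1 proves existence and, under an explicit criterion, exponential stability of gaits for the RMK control laws. It uses no conjecture, fitted model constant or cascade assumption.

**A Sharp Height Limit.** In the same regime, Corollary 1 shows that high hops are unstable under the basic controller, which the simplified model does not predict. Corollary 2 shows that this persists with the critically damped pitch gains used by RMK.

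**A Gain Condition for the Energy Loop.** RMK add an energy loop in their experiments and leave its stability open (their Section 3.2.1). Theorem 1 includes this loop, with gains of order $1/k$.

**Large Damping and Large Basins.** Theorem 2 removes the smallness of both the damping ratio and the offset, at the price of changing one term in the stepping law and using a high pitch gain.

### 1.3 Paper Overview

Section 2 gives the model, the theorems and their proofs. Section 3 explains the difference from the simplified model and lists the limitations. Supporting calculations are in the appendices.

## 2 Model and Formal Analysis

Choose units in which the mass $m$, the leg rest length $r_0$ and gravity $g$ equal one. Write the stiffness as $k=\epsilon^{-2}$ and the damping coefficient as $b=2\zeta/\epsilon$. In physical units $\epsilon^2=mg/(kr_0)$, and $\zeta$ is the damping ratio.

### 2.1 Pitch Unlocked SLIP

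#### 2.1.1 Dynamics

Let $\mathbf e_r(\theta)=(\sin\theta,\cos\theta)$ and $\mathbf e_t(\theta)=(\cos\theta,-\sin\theta)$. In stance the toe is at the origin and the hip is at $r\mathbf e_r(\theta)$. The body has pitch $\phi$, inertia $I$, and mass center $\mathbf p=r\mathbf e_r(\theta)+d\,\mathbf e_t(\phi)$. Put
$$C=d\cos(\theta-\phi),\qquad S=d\sin(\theta-\phi),\qquad F=k(1-r)-b\dot r .$$
With hip torque $\tau$, the stance equations are
$$\ddot{\mathbf p}=F\mathbf e_r(\theta)+\frac{\tau}{r}\mathbf e_t(\theta)-(0,1),\qquad I\ddot\phi=CF-\Big(1+\frac Sr\Big)\tau . \tag{1}$$
These are the full Lagrangian equations (39) of RMK in Newton–Euler form.

Liftoff occurs when $r$ returns to $1$. In flight, $\ddot{\mathbf p}=-(0,1)$ and $\ddot\phi=0$, and the massless leg is placed at an angle $\theta_{\rm td}$. Touchdown occurs when the hip descends through the height $\cos\theta_{\rm td}$. The body's position and velocity are continuous at both events.

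#### 2.1.2 Controller

At liftoff define the speed $a$ and the energy ratio $\psi$ by $(\dot r,r\dot\theta)=a(\cos\psi,\sin\psi)$. The control laws (2), (4) and (22) of RMK are
$$\tau=\bar\tau r-r\sin\theta+K_p(\phi-\phi^d)+K_d\dot\phi , \tag{2a}$$
$$\bar\tau\leftarrow\bar\tau+K_\tau(\phi_{\rm lo}-\phi^d), \tag{2b}$$
$$\theta_{\rm td}=(1-\alpha)\big[-\theta_{\rm lo}+k_e(\psi^d-\psi)-\Delta\big]+\alpha\,\theta_{\rm prev}. \tag{2c}$$
Here $\theta_{\rm prev}$ is the previous touchdown angle, and $\Delta$ is the asymmetry term that RMK write as $\pi/\omega_e$. At each liftoff the controller sets $\phi^d$, then applies (2b), then (2c). We write
$$d_x=d\cos\phi^d,\qquad (K_p,K_d,K_\tau,\bar\tau)=\epsilon^{-1}(\kappa_p,\kappa_d,\kappa_\tau,j).$$

Let $P$ be the liftoff return map of (1)–(2), including the controller's memory. Its multipliers at a fixed point are the eigenvalues of $DP$ there. The fixed point is exponentially stable if they all lie inside the unit circle, and unstable if one lies outside.

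#### 2.1.3 Stance in Fast Time

Let a prime denote $d/ds$, where $s=t/\epsilon$. Put $r=1-\epsilon x$, $\nu=\dot r$, $\xi=r\dot\theta$, $\Omega=\dot\phi$, and
$$X=\epsilon F=x-2\zeta\nu,\qquad N=\epsilon\tau=jr-\epsilon r\sin\theta+\kappa_p(\phi-\phi^d)+\kappa_d\Omega .$$
By Appendix A, (1) is equivalent to
$$x'=-\nu,\qquad \theta'=\epsilon\xi/r,\qquad \phi'=\epsilon\Omega, \tag{3a}$$
$$I\Omega'=CX-(1+S/r)N, \tag{3b}$$
$$\nu'=X+C\Omega'+\epsilon\,(S\Omega^2+\xi^2/r-\cos\theta), \tag{3c}$$
$$\xi'=N/r-S\Omega'+\epsilon\,(C\Omega^2-\nu\xi/r+\sin\theta). \tag{3d}$$

**Lemma 1** (Smoothness). *Consider a stride at $\epsilon=0$ with $d\,\Omega^2<1$ in flight. Suppose that touchdown is transversal with $\nu<0$, and that $x$ first returns to zero with $\nu>0$. Near this stride, $P$ is smooth jointly in the state, the parameters and $\epsilon$, including at $\epsilon=0$.*

*Proof.* In flight the hip height has second derivative $-1-d\,\Omega^2\sin\phi<0$, so its descending crossing is unique. The vector field (3) is smooth at $\epsilon=0$, and the implicit function theorem makes both event times smooth. No earlier zero of $x$ can appear, because $x$ is positive between two simple zeros. ∎

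#### 2.1.4 Reduction to One Slow Variable

In both theorems a limiting return map has a whole curve of fixed points. Consider in general a smooth family $P_\mu(a,y)=(A,Y)$, with $a$ in an open interval and $y$ near $0$. Suppose that
$$P_0(a,0)=(a,0),\qquad L(a):=D_yY\big|_{y=0,\,\mu=0}\ \text{ has spectral radius}<1 . \tag{4}$$
The equation $Y=y$ then has a unique small solution $y_\mu(a)=O(\mu)$. We call the stride starting at $(a,y_\mu(a))$ *quasi-steady*, since every variable except $a$ returns to its initial value. Its *drift* is
$$G(a,\mu)=A(a,y_\mu(a),\mu)-a .$$
Zeros of $G$ give fixed points.

**Lemma 2** (Reduction). *Assume (4) and $G=\mu^nG_0(a)+O(\mu^{n+1})$ with $n\ge1$. Let $a^*$ be a simple zero of $G_0$.*

*(i) For small $\mu>0$ there is a fixed point within $O(\mu)$ of $(a^*,0)$. One multiplier is $1+\mu^n\partial_aG_0(a^*)+O(\mu^{n+1})$, and the others tend to the eigenvalues of $L(a^*)$.*

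*(ii) Suppose that $\partial_aG_0(a^*)<0$ and that $a^*$ is the only zero of $G_0$ in a compact interval $J\ni a^*$. Then there is $\rho>0$ such that, for all small $\mu>0$, the basin contains $J\times\{|y|\le\rho\}$.*

*Proof.* See Appendix B. ∎

### 2.2 Fixed Points and Stability

Through Section 2.5, fix $I,b,\delta>0$ and let $d=\epsilon\delta$. Thus $\zeta=\epsilon b/2$. The pitch set point is given, on either branch of the arccosine, by
$$d_x=\epsilon\delta_x+\epsilon^2\big[\eta-h(a-a^*)-h_d(a-a_{\rm prev})\big],\qquad \delta_x=\frac{\pi b}{4}\cot\psi^d . \tag{5}$$
Here $\eta$ is a constant trim, $a^*$ is the target speed, and $a_{\rm prev}$ is the previous liftoff speed. The fixed real numbers $h,h_d$ are the gains of the RMK energy loop. If $h=h_d=0$, then $\phi^d$ is constant.

We allow any asymmetry term
$$\Delta=c_\tau\, j/a+\epsilon\Delta_1(a,\epsilon), \tag{6}$$
with $c_\tau$ constant and $\Delta_1$ smooth. To leading order, the RMK term is $\pi\epsilon\bar\tau\cos(\gamma\psi^d)/a$ for a constant $\gamma$. If it is evaluated at the current bias, it has the form (6) with $\Delta_1=0$. If it is evaluated at a fixed nominal bias, it has $c_\tau=0$ and $\Delta_1\propto1/a$. We call the case $\Delta_1=0$, $h=h_d=0$ the *basic controller*.

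Fix $\kappa_d>0$, and put $q=\exp(-\pi\kappa_d/I)$ and $\sigma=(1-q)/\kappa_d$. For a flight time $T$, our gain conditions are
$$0<\alpha<1,\qquad 0<k_e<2, \tag{7a}$$
$$0<\kappa_\tau<(1-q)\kappa_p,\qquad T\sigma(2\kappa_p-\kappa_\tau)<4(1+q). \tag{7b}$$
Define
$$c_0=\frac\pi2-\frac4\pi,\qquad W=\frac4\pi+\frac8\pi\sum_{l\ge1}\frac{\kappa_d^2}{(\kappa_d^2+4l^2I^2)(4l^2-1)^2}. \tag{8}$$
As $\kappa_d$ runs from $0$ to $\infty$, $W$ increases from $4/\pi$ to $\pi/2$.

**Theorem 1** (Stability of the Full 3 DoF Model). *Choose $v^*,w^*>0$ with $\pi bw^*/(4v^*)<\delta$, and write $(w^*,v^*)=a^*(\cos\psi^*,\sin\psi^*)$. Assume (7) with $T=2w^*$. For $(w,v)=a(\cos\psi^*,\sin\psi^*)$, define*
$$\Gamma(a)=\frac{c_0(1+v^2)-Ww^2}{w}+\frac{a\,\partial_a\Delta_1(a,0)}{k_e\sin\psi^*\cos\psi^*}+\frac{4ha\tan\psi^*}{\pi b}. \tag{9}$$
*For all sufficiently small $\epsilon>0$, the system (1), (2), (5), (6) has the following properties.*

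*(i) There are set points $\psi^d=\psi^*+O(\epsilon)$ and $\eta=O(1)$ for which $P$ has a fixed point whose mass center has flight speed exactly $v^*$ in the fore-aft direction and apex height exactly $1+w^{*2}/2$. On this gait, up to $O(\epsilon^2)$,*
$$d_x=\frac{\epsilon\pi b\,w^*}{4v^*},\qquad \theta_{\rm td}=-d_x-\frac{\epsilon\pi v^*}{2},\qquad \theta_{\rm lo}=-d_x+\frac{\epsilon\pi v^*}{2}.$$

*(ii) If $\Gamma(a^*)\neq0$, one multiplier equals*
$$1-\epsilon^2\,\frac{\pi b}{2}\cos^2\!\psi^*\;\Gamma(a^*)+O(\epsilon^3), \tag{10}$$
*and the others stay in a fixed disc of radius less than one. The gait is exponentially stable if $\Gamma(a^*)>0$ and unstable if $\Gamma(a^*)<0$.*

*(iii) Let $J\subset(0,\infty)$ be a compact interval containing $a^*$, on which $\Gamma>0$ and (7b) holds with $T=2a\cos\psi^*$. For $\epsilon$ small depending on $J$, the basin contains every state with $a\in J$ whose remaining coordinates $y$, listed in (11), satisfy $|y|\le\rho$. The radius $\rho>0$ does not depend on $\epsilon$.*

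*Proof.* Let $\phi_0$ be the value of $\phi^d$ at $\epsilon=0$, so that $\delta\cos\phi_0=\delta_x$. Since $0<\delta_x<\delta$ for $\psi^d$ near $\psi^*$, equation (5) defines $\phi^d$ smoothly. Use the liftoff coordinates $a$ and
$$y=(\theta_{\rm lo},\ \psi-\psi^d,\ \theta_{\rm prev},\ \phi-\phi_0,\ \Omega,\ j,\ a-a_{\rm prev}). \tag{11}$$
Proposition 1 below verifies (4) with $\mu=\epsilon$. Proposition 2 shows that $G/\epsilon^2$ is smooth and equals $\pi bw^2H(a)/(2a)$ at $\epsilon=0$, with $H$ given by (14).

Consider three equations in $(a,\psi^d,\eta)$: the equation $G/\epsilon^2=0$, and the two conditions on speed and apex height. At $\epsilon=0$ the last two read
$$a\sin\psi^d=v^*,\qquad a^2\cos^2\psi^d=w^{*2}.$$
They do not involve $\eta$ and are nondegenerate in $(a,\psi^d)$. The first equation is affine in $\eta$ with nonzero slope. The implicit function theorem therefore gives set points that are smooth in $\epsilon$. The formulas in (i) follow from (5), (17) and (18).

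For these set points $H(a^*)=0$, and differentiating (14) gives $a\,\partial_aH=-\Gamma(a)$. Lemma 2(i) with $n=2$ yields (ii). If $\Gamma>0$ on $J$, then $H$ is strictly decreasing there, and Lemma 2(ii) yields (iii). ∎

**Corollary 1** (Height Limit and Energy Loop). *Assume the hypotheses of Theorem 1, with $\epsilon$ sufficiently small.*

*(a) Under the basic controller the gait is exponentially stable if*
$$w^{*2}<\frac{c_0}{W}\,(1+v^{*2}), \tag{12}$$
*and unstable if the inequality is strictly reversed. The constant satisfies $1-8/\pi^2<c_0/W<\pi^2/8-1$.*

*(b) If $\Delta_1=0$ and $h\ge\pi^2b\cos^2\psi^*/(8\sin\psi^*)$, then $\Gamma(a)>0$ for every $a>0$. In particular the gait is exponentially stable, whatever the value of $h_d$.*

*Proof.* Part (a) follows from (9) and $4/\pi<W<\pi/2$. In (b), the last term of (9) is at least $\pi w/2>Ww$. ∎

### 2.3 Pitching and Stepping Subsystems

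**Lemma 3** (Pitch Map). *Let $0\le q<1$ and $\sigma,T>0$. The linear map*
$$j^+=j+\kappa_\tau\tilde\phi,\qquad \tilde\phi^+=\tilde\phi+T\Omega,\qquad \Omega^+=q\Omega-\sigma(j^++\kappa_p\tilde\phi^+) \tag{13}$$
*has characteristic polynomial*
$$p_a(\lambda)=(\lambda-q)(\lambda-1)^2+T\sigma\lambda\,[\kappa_\tau+\kappa_p(\lambda-1)].$$
*Its roots lie inside the unit circle if and only if (7b) holds.*

*Proof.* See Appendix C. ∎

**Proposition 1** (The Limiting Map). *At $\epsilon=0$, every point $(a,0)$ with $a>0$ is fixed, and $P$ is smooth near it. If (7) holds with $T=2a\cos\psi^d$, then $L(a)$ has spectral radius less than one.*

*Proof.* At $\epsilon=0$ we have $d=\zeta=0$. The angles $\theta$ and $\phi$ are constant in stance, and
$$x''=-x,\qquad I\Omega'=-(j+\kappa_p\tilde\phi+\kappa_d\Omega),\qquad \xi'=-I\Omega',$$
where $\tilde\phi=\phi-\phi_0$. Stance ends at $s=\pi$ and reverses $\nu$. Hence $(a,0)$ is fixed, its flight time is $T=2a\cos\psi^d$, and Lemma 1 applies.

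The linearized pitch variables obey (13). They do not depend on the other variables, because a change in flight time multiplies $\Omega=0$.

The change in height from liftoff to touchdown is quadratic in $y$. To first order, flight therefore reflects the vertical velocity. Up to terms in the pitch variables, with $\tilde\psi=\psi-\psi^d$,
$$\theta_{\rm lo}^+=\theta_{\rm prev}^+=-(1-\alpha)(\theta_{\rm lo}+k_e\tilde\psi)+\alpha\theta_{\rm prev},\qquad \tilde\psi^+=\tilde\psi+\theta_{\rm lo}+\theta_{\rm lo}^+ .$$
This block has characteristic polynomial $\lambda p_s(\lambda)$, where
$$p_s(\lambda)=(\lambda-1)(\lambda+1-2\alpha)+(1-\alpha)k_e(\lambda+1).$$
By (7a), $p_s(1)>0$, $p_s(-1)=4\alpha>0$ and $p_s(0)<1$. Both roots of $p_s$ thus lie inside the unit circle.

Nothing depends on $a-a_{\rm prev}$ at $\epsilon=0$. So $L(a)$ is block triangular, with characteristic polynomial $\lambda^2p_sp_a$. ∎

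### 2.4 Energy Drift

The drift vanishes to first order in $\epsilon$, so we need its second order term. Balance laws give it without a second order solution of (3).

**Proposition 2** (Drift). *Let $(w,v)=a(\cos\psi^d,\sin\psi^d)$. Then*
$$G=\epsilon^2\,\frac{\pi bw^2}{2a}\,H(a)+O(\epsilon^3),$$
*where*
$$H(a)=c_0\frac{1-v^2}{w}+Ww-\frac{\Delta_1(a,0)}{k_e\sin\psi^d\cos\psi^d}+\frac{\eta-h(a-a^*)}{\delta_x}+c_1 \tag{14}$$
*and $c_1$ is independent of $a$ and $\eta$.*

*Proof.* Consider the quasi-steady stride, with stance interval $[0,s_1]$. Integrals are over this interval unless marked otherwise. The symbols $c_2,c_3$ denote constants independent of $a$, $\eta$ and $\epsilon$.

Since $y=O(\epsilon)$, smooth dependence shows that $\theta$, $\Omega$, $N$ and $G$ are $O(\epsilon)$. It also gives
$$x=w\sin s+O(\epsilon),\qquad \xi=v+O(\epsilon),\qquad s_1=\pi+O(\epsilon).$$
The bias returns to its initial value, so $\phi_{\rm lo}=\phi^d$. By (3a), $\phi-\phi^d=O(\epsilon^2)$ throughout stance. The pitch change in flight cancels that in stance, so
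$$\Omega(0)=\Omega(s_1)=O(\epsilon^2).$$

*Step 1: Balance laws.* Integrating (3b) gives the exact identity
$$\int(1+S/r)N\,ds=\int CX\,ds . \tag{15}$$
The mechanical energy at liftoff is a smooth function of $(a,y,\epsilon)$ whose $a$-derivative is $a+O(\epsilon)$. Only $a$ changes over the stride. The power identity of Appendix A therefore gives
$$(a+O(\epsilon))\,G=\int N\,(\xi/r-\Omega)\,ds-\epsilon b\int x'^2\,ds . \tag{16}$$

Put $M(s)=\int_0^sN$ and $M_1=M(s_1)$. By (15), $M_1=2wd_x+O(\epsilon^2)$. The right side of (16) is then
$$2wvd_x-\epsilon\pi bw^2/2+O(\epsilon^2),$$
which is $O(\epsilon^2)$ by (5). Hence $G=O(\epsilon^2)$. Since $a-a_{\rm prev}=G$ on this stride, the $h_d$ term in (5) is $O(\epsilon^4)$.

*Step 2: Leg angle and energy ratio.* Let $\bar\theta=(\theta_{\rm td}+\theta_{\rm lo})/2$. By (3a),
$$\theta(s)=\bar\theta+\epsilon v(s-\pi/2)+O(\epsilon^2), \tag{17}$$
so $\int\theta X\,ds=2w\bar\theta+O(\epsilon^2)$. The horizontal velocity of the mass center changes by $O(G)$ over the stride. By (1), that change is
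$$\int\big(X\sin\theta+(N/r)\cos\theta\big)\,ds=2w(\bar\theta+d_x)+O(\epsilon^2).$$
Consequently
$$\bar\theta=-d_x+O(\epsilon^2). \tag{18}$$
Since $\theta_{\rm prev}=\theta_{\rm td}$, the stepping law (2c) reads $2\bar\theta=k_e(\psi^d-\psi)-\Delta$. Therefore
$$\psi-\psi^d=(2d_x-\Delta)/k_e+O(\epsilon^2). \tag{19}$$

*Step 3: Radial motion.* Put $g_e=1-v^2$. Equation (3c) gives
$$x''+x=\epsilon(g_e-bx')+O(\epsilon^2).$$
Let $w_0=x'(0)$, $w_1=-x'(s_1)$ and $\bar w=(w_0+w_1)/2$. With a $C^1$ error of $O(\epsilon^2)$,
$$x=w_0\sin s+\epsilon\Big[g_e(1-\cos s)-\frac{bw_0}{2}\,s\sin s\Big].$$
Up to $O(\epsilon^2)$, this gives $s_1=\pi+2\epsilon g_e/w$ and $w_1=w_0(1-\epsilon\pi b/2)$.

To the same accuracy, $\int_0^\pi x'^2ds=\frac\pi2w_0^2(1-\epsilon\pi b/2)=\frac\pi2\bar w^2$, and the interval from $\pi$ to $s_1$ contributes $2\epsilon g_ew$. Integrating (3c) as well, we obtain
$$\int x'^2ds=\frac\pi2\bar w^2+2\epsilon g_ew+O(\epsilon^2),\qquad \int X\,ds=2\bar w+\epsilon\pi g_e+O(\epsilon^2). \tag{20}$$

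*Step 4: Torque impulse.* In stance,
$$C=d_x+\theta\,d\sin\phi^d+O(\epsilon^3),\qquad S/r=-d\sin\phi^d+O(\epsilon^2).$$
By (17) and (18), equation (15) becomes
$$(1-d\sin\phi^d)\,M_1=(1-d\sin\phi^d)\,d_x\int X\,ds+O(\epsilon^3).$$
Thus
$$M_1=d_x(2\bar w+\epsilon\pi g_e)+O(\epsilon^3). \tag{21}$$

*Step 5: Torque profile.* Up to $O(\epsilon^2)$, we have
$$N=j+\kappa_d\Omega,\qquad I\Omega'=d_xw\sin s-N,\qquad \Omega(0)=\Omega(\pi)=0 .$$
This linear problem determines $j$ and $\Omega$, because $\Omega(\pi)$ depends on $j$ with coefficient $-\sigma\ne0$. So
$$(j,\Omega,N)=d_xw\,(\hat j,\hat\Omega,\hat N)+O(\epsilon^2), \tag{22}$$
where the hatted quantities depend only on $s$, $I$ and $\kappa_d$.

The profile $\hat N$ solves $I\hat N'=\kappa_d(\sin s-\hat N)$ with $\hat N(0)=\hat N(\pi)$. On $[0,\pi]$,
$$\sin s=\frac2\pi-\frac4\pi\sum_{l\ge1}\frac{\cos2ls}{4l^2-1}.$$
Passing from $\sin s$ to $\hat N$ preserves the mean and multiplies the $l$th cosine coefficient by $\kappa_d^2/(\kappa_d^2+4l^2I^2)$. Parseval's identity gives
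$$\int_0^\pi\hat N\sin s\,ds=W.$$

*Step 6: Hip work.* Equation (3d) gives $\xi'=N+\epsilon vx'+O(\epsilon^2)$, and so
$$\xi/r=\xi(0)+M+2\epsilon vx+O(\epsilon^2).$$
Put $\bar v=\xi(0)+M_1/2$. Using $\int NM\,ds=M_1^2/2$ and (22),
$$\int N(\xi/r-\Omega)\,ds=M_1\bar v+2\epsilon d_xWw^2v-d_x^2w^2\int_0^\pi\hat N\hat\Omega\,ds+O(\epsilon^3). \tag{23}$$

*Step 7: Assembly.* Insert (20), (21) and (23) into the right side of (16), and divide by $\epsilon\pi b\bar w^2/2$. The result is
$$\frac{4d_x}{\epsilon\pi b}\,\frac{\bar v}{\bar w}-1+\epsilon\Big[\Big(\frac\pi2-\frac4\pi\Big)\frac{g_e}{w}+Ww+c_2\Big]+O(\epsilon^2). \tag{24}$$
At the final liftoff, $\xi(s_1)/w_1=\tan\psi$. Up to $O(\epsilon^2)$, we also have $\bar v=\xi(s_1)-d_xw$ and $\bar w=w_1(1+\epsilon\pi b/4)$. By (22), the leading term of $j/a$ is independent of $a$. Equations (6) and (19) therefore give
$$\frac{\bar v}{\bar w}=\tan\psi^d\Big[1+\epsilon\Big(c_3-\frac{\Delta_1(a,0)}{k_e\sin\psi^d\cos\psi^d}\Big)\Big]+O(\epsilon^2).$$
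By (5),
$$\frac{4d_x}{\epsilon\pi b}=\cot\psi^d\Big[1+\epsilon\,\frac{\eta-h(a-a^*)}{\delta_x}\Big]+O(\epsilon^2).$$
Thus (24) equals $\epsilon H(a)+O(\epsilon^2)$ with $c_1=c_2+c_3$, and (16) gives the claim. ∎

### 2.5 Critically Damped Pitch

Proposition 1 of RMK takes $K_d=2\sqrt{IK_p}$ and $0<K_pT_sT/I<4$, where $T_s$ is the stance time. In our scaling $T_s\sim\pi\epsilon$, and this choice sends $\kappa_d$ to zero with $\epsilon$. The criterion still holds.

**Corollary 2.** *In Theorem 1, replace the fixed $\kappa_d,\kappa_\tau$ and condition (7b) by*
$$\kappa_d=2\sqrt{\epsilon I\kappa_p},\qquad \kappa_\tau=\kappa_0\sqrt\epsilon,\qquad 0<\frac{\pi T\kappa_p}{I}<4,\qquad 0<\kappa_0<2\pi\kappa_p\sqrt{\kappa_p/I}.$$
*Then (i) holds. With $W=4/\pi$ in (9) and $\epsilon$ sufficiently small, the gait is exponentially stable if $\Gamma(a^*)>0$ and unstable if $\Gamma(a^*)<0$.*

*Proof.* Treat $\kappa_d$ and $\kappa_\tau$ as independent small parameters. In the equations for the quasi-steady stride, replace $j^+=j$ by the equivalent condition $\phi_{\rm lo}=\phi^d$. This eliminates $\kappa_\tau$. By (13), the equations remain nondegenerate at $\kappa_d=0$, where $\sigma=\pi/I$. Hence Proposition 2 and part (i) hold uniformly in small $\kappa_d\ge0$. At the fixed point, the characteristic polynomial of $DP$ is $\lambda^2(\lambda-1)p_sp_a+O(\epsilon)$.

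At $\kappa_d=\kappa_\tau=0$,
$$p_a=(\lambda-1)\big(\lambda^2+(\pi T\kappa_p/I-2)\lambda+1\big),$$
which has a simple nonreal pair of roots on the unit circle. For the stated gains, the real root of $p_a$ is $1-\kappa_\tau/\kappa_p+O(\epsilon)$. The three roots have product $q$, so the pair has squared modulus
$$1-\sqrt\epsilon\,\big(2\pi\sqrt{\kappa_p/I}-\kappa_0/\kappa_p\big)+O(\epsilon).$$
The $O(\epsilon)$ perturbation moves these simple roots by $O(\epsilon)$, so they stay inside the circle.

Two multipliers $\lambda_1,\lambda_2$ lie near $1$. Their sum depends smoothly on the polynomial, so
$$(1-\lambda_1)+(1-\lambda_2)=\kappa_\tau/\kappa_p+O(\epsilon).$$
The $j$ row of $\mathrm{Id}-D_yY$ has a factor $\kappa_\tau$, and hence $\det(\mathrm{Id}-D_yY)=\kappa_\tau\big(T\sigma p_s(1)+O(\epsilon)\big)$. Identity (27) of Appendix B now gives
$$(1-\lambda_1)(1-\lambda_2)=-\partial_aG\cdot\frac{\kappa_\tau}{\kappa_p}\,(1+o(1)).$$
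So both multipliers are real, with $1-\lambda_1\sim\kappa_\tau/\kappa_p>0$ and $1-\lambda_2\sim-\partial_aG$. The last quantity has the sign of $\Gamma(a^*)$. ∎

### 2.6 Arbitrary Damping Ratio and Offset

Now fix $I>0$, $0<\zeta<1$, $0<d<1$, $0<\alpha<1$, and a constant $\phi^d$ with $d_x>0$. None of these shrinks with $\epsilon$. Define
$$\beta=\arcsin d_x,\qquad c_R=\exp\Big(\frac{-\pi\zeta}{\sqrt{1-\zeta^2}}\Big),\qquad \Lambda=\frac{1+c_R}{1-c_R}\tan\beta .$$
For a target speed $v^*>0$, use the control laws (2) with
$$\psi^d=\beta+\operatorname{arccot}\Lambda,\qquad \Delta=2\beta+k_e\big(a-v^*\sqrt{1+\Lambda^2}\big). \tag{25}$$
The essential change is that $\Delta$ now increases with speed.

Let $\mathcal L(v,w)$ be the launch state with Cartesian hip velocity $(v,w)$ and
$$\theta_{\rm lo}=\theta_{\rm prev}=-\beta,\qquad \phi=\phi^d,\qquad \Omega=j=0 .$$
Since $P$ begins with a flight, we may apply it to such a state whatever the sign of its radial velocity.

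**Theorem 2** (Semi-Global Stability in Launch Velocity). *Let $Q\subset(0,\infty)^2$ be compact, and fix a tolerance. There are positive $k_e,\kappa_p,\kappa_d,\kappa_\tau,\epsilon_0$ such that, for $0<\epsilon<\epsilon_0$, the return map of (1), (2), (25) has an exponentially stable fixed point. Its positions and velocities are within the tolerance of those of $\mathcal L(v^*,\Lambda v^*)$, and its basin contains a neighborhood of $\mathcal L(Q)$.*

*Proof.* *Step 1: The high gain limit.* Write $(\kappa_p,\kappa_\tau,j)=\kappa_d(\ell_p,\ell_\tau,\iota)$, with
$$0<\ell_\tau<\ell_p<1/(\Lambda v^*),$$
and use $\iota$ as a coordinate. Put $\tilde\phi=\phi-\phi^d$. Let $\mathcal Z$ be the set of states with $\tilde\phi=\Omega=\iota=0$.

Consider any state of $\mathcal Z$ that touches down transversally with $\nu<0$. Appendix D shows that, near such a state, $P|_{\epsilon=0}$ converges in $C^1$ to a map $P_\infty$ as $\kappa_d\to\infty$. The limit has two properties.

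- The pitch variables obey
$$\iota^+=\iota+\ell_\tau\tilde\phi,\qquad \tilde\phi^+=\tilde\phi+T\Omega,\qquad \Omega^+=-\iota^+-\ell_p\tilde\phi^+,$$
where $T$ is the actual flight time. In particular, $\mathcal Z$ is invariant.
- On $\mathcal Z$, stance leaves the configuration unchanged, sends $\nu$ to $-c_R\nu$, and changes the velocity by a multiple of $\mathbf p$.

*Step 2: The restricted map at $k_e=0$.* On $\mathcal Z$, take $v$ as the slow variable and
$$y=(w-\Lambda v,\ \theta_{\rm lo}+\beta,\ \theta_{\rm prev}+\beta).$$
When $k_e=0$, the stepping law is
$$\theta_{\rm td}+\beta=-(1-\alpha)(\theta_{\rm lo}+\beta)+\alpha(\theta_{\rm prev}+\beta).$$
At $\theta=-\beta$ we have $\mathbf p=(0,p_z)$ with $p_z=\cos\beta-d\sin\phi^d$. This is positive because $d<1$.

Starting from $\mathcal L(v,w)$, the velocity jump is therefore vertical. The touchdown radial velocity is $\nu=-v\sin\beta-w\cos\beta<0$, and $\nu^+=-c_R\nu$ gives
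$$v^+=v,\qquad w^+=c_Rw+(1+c_R)\,v\tan\beta . \tag{26}$$
Thus $w-\Lambda v$ contracts by the factor $c_R$ on the whole quadrant. Condition (4) holds with $\mu=k_e$, and $L$ has eigenvalues $c_R$, $2\alpha-1$ and $0$.

*Step 3: The drift.* On a quasi-steady stride, $\theta_{\rm lo}=\theta_{\rm prev}=\theta_{\rm td}=-\beta+\vartheta$, and $\psi=\psi^d+O(k_e)$. By (2c) and (25),
$$2\vartheta=-k_e\sqrt{1+\Lambda^2}\,(v-v^*)+O(k_e^2).$$
The vertical velocity jump is $2\Lambda v+O(k_e)$. The jump is parallel to $\mathbf p$, whose horizontal component is $\vartheta\cos\beta+O(k_e^2)$. Hence
$$G=-k_e\,\frac{\Lambda\sqrt{1+\Lambda^2}\,\cos\beta}{p_z}\;v\,(v-v^*)+O(k_e^2).$$

Choose a compact interval $J\subset(0,\infty)$ whose interior contains $v^*$ and all the speeds $v$ occurring in $Q$. The state $\mathcal L(v^*,\Lambda v^*)$ is fixed for every $k_e$. For small $k_e>0$, Lemma 2 shows that it is exponentially stable within $\mathcal Z$ and attracts a tube $J\times\{|y|\le\rho\}$, with $\rho$ independent of $k_e$.

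By (26), a fixed number of strides carries $\mathcal L(Q)$ into the interior of that tube when $k_e=0$. By continuity the same holds for small $k_e>0$. Fix such a $k_e$.

*Step 4: Return to the full system.* The multipliers transverse to $\mathcal Z$ are given by Lemma 3 with $q=0$, $\sigma=1$, $T=2\Lambda v^*$ and gains $\ell_p,\ell_\tau$. They lie inside the unit circle. So the fixed point is exponentially stable for $P_\infty$.

In a suitable norm, $P_\infty$ is a contraction of a small closed ball about the fixed point into its interior. A compact neighborhood of $\mathcal L(Q)$ enters the interior of that ball in finitely many strides. Both properties survive perturbations that are $C^1$-small near these compact sets, and the fixed point moves continuously.

First choose $\kappa_d$ large, using Appendix D. Then choose $\epsilon_0$ small, using Lemma 1. ∎

## 3 Discussion

### 3.1 Comparison with the Simplified Model

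Assumption 5 of RMK replaces the leg force in the pitch equation by a constant $\chi mg$. The hip work per stride is then proportional to $a$, while the loss is proportional to $a^2$. In our units this gives the energy multiplier $1-\frac{\epsilon\pi b}{2}\cos^2(\gamma\psi^d)$, which is below one for every gait.

By (20), the true mean leg force is $2w/(\pi\epsilon)$ to leading order, so it is itself proportional to $a$. Work and loss then both scale as $a^2$. Their balance fixes the ratio $w/v$ but not the energy, which is why (10) differs from one only at second order.

At that order three effects compete in (9). Gravity contributes $c_0/w$ and the centrifugal term contributes $c_0v^2/w$, and both stabilize. A deeper compression makes the leg sweep faster under load, which contributes $-Ww$ and destabilizes.

In physical units, (12) reads
$$2g\,(z_{\rm apex}-r_0)<\frac{c_0}{W}\,(gr_0+v^2).$$
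It holds at every energy when $\psi^*\ge1.17$ rad. Larger energy ratios are therefore the more forgiving ones for the basic controller on a stiff leg.

### 3.2 Limitations

As in RMK, the threshold on $\epsilon$ is not computed. Their Jerboa parameters give $\epsilon\approx0.2$, $b\approx1.6$ and $d\approx1.2\,\epsilon$. These values fit the scaling of Theorem 1, but we do not certify that robot. RMK also scale $b$, $g$ and the stepping gains with their small parameter, whereas Theorem 1 holds them fixed.

The pinned toe model imposes no torque, friction or unilateral force limits. The energy ratio estimator and the extra feedforward term used in the RMK experiments are not analyzed. The borderline case $\Gamma(a^*)=0$ is not decided.

## 4 Conclusion

On a sufficiently stiff leg, the RMK control laws produce periodic gaits of the full Lagrangian model. When the damping ratio and offset are $O(k^{-1/2})$ and the gains satisfy (7), the sign of the nonzero number (9) decides their stability. For any damping ratio below one and any forward offset shorter than the leg, a speed-dependent stepping asymmetry with suitable gains gives stability that is semi-global in launch velocity. Explicit stiffness thresholds and contact force constraints remain open.

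## Appendix A: Derivation of the Fast Time Dynamics

The hip acceleration is $\ddot{\mathbf p}+d\,\dot\Omega\,\mathbf e_r(\phi)+d\,\Omega^2\mathbf e_t(\phi)$. In the frame $(\mathbf e_r(\theta),\mathbf e_t(\theta))$ we have $d\,\mathbf e_r(\phi)=(C,-S)$ and $d\,\mathbf e_t(\phi)=(S,C)$. So (1) gives
$$\dot\nu-\xi^2/r=F-\cos\theta+C\dot\Omega+S\Omega^2,$$
$$\dot\xi+\nu\xi/r=\tau/r+\sin\theta-S\dot\Omega+C\Omega^2 .$$
Multiplying by $\epsilon$ gives (3c) and (3d).

In the same frame, $\dot{\mathbf p}=(\nu-C\Omega,\ \xi+S\Omega)$. Let
$$E=\tfrac12|\dot{\mathbf p}|^2+\tfrac12I\Omega^2+\mathbf p\cdot(0,1)+\tfrac k2(1-r)^2 .$$
Then $E$ is constant in flight, and in stance (1) gives
$$\dot E=\tau(\dot\theta-\Omega)-b\nu^2 .$$

## Appendix B: Proof of the Reduction Lemma

(i) The function $G/\mu^n$ is smooth, so it has a simple zero $a_\mu=a^*+O(\mu)$. Since $\partial_ay_\mu=(\mathrm{Id}-D_yY)^{-1}\partial_aY$, the Schur complement formula gives
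$$\det(\mathrm{Id}-DP_\mu)=-\partial_aG\cdot\det(\mathrm{Id}-D_yY). \tag{27}$$
At $\mu=0$, the spectrum consists of the simple eigenvalue $1$ and the eigenvalues of $L(a^*)$. The product of $1-\lambda$ over the latter group is smooth in $\mu$. Both this product and $\det(\mathrm{Id}-D_yY)$ equal $\det(\mathrm{Id}-L(a^*))+O(\mu)$. Dividing (27) by the product gives the remaining multiplier.

(ii) Enlarge $J$ slightly to a compact interval $J'$ on which the hypotheses still hold. Put $\tilde a=a-a_\mu$ and $z=y-y_\mu(a)$. On $J'$ we have $G=-\mu^nf(a,\mu)\,\tilde a$, where $f$ is bounded and $f\ge c>0$. Since $\partial_ay_\mu=O(\mu)$,
$$\tilde a^+=(1-\mu^nf)\,\tilde a+O(|z|),$$
$$z^+=L(a)z+O\big((|z|+\mu)|z|+\mu^{n+1}|\tilde a|\big).$$

Let $\Pi(a)$ solve $\Pi-L^T\Pi L=\mathrm{Id}$, and put $Z=(z^T\Pi(a)z)^{1/2}$. The matrix $\Pi$ is smooth and positive definite, and $a^+-a=O(|z|+\mu)$. So there are constants $\varrho<1$ and $B$ such that, for small $Z$ and $\mu$,
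$$|\tilde a^+-(1-\mu^nf)\tilde a|\le BZ,\qquad Z^+\le\varrho Z+B\mu^{n+1}|\tilde a| . \tag{28}$$

While the orbit remains over $J'$, the second inequality gives $Z_i\le\varrho^iZ_0+O(\mu^{n+1})$. The first then gives
$$|\tilde a_i-t_i\tilde a_0|\le B\sum_{l<i}(1-c\mu^n)^{i-1-l}Z_l=O(Z_0+\mu)$$
for some $t_i\in(0,1]$, uniformly in $i$. Thus $a_i$ lies within $O(\rho+\mu)$ of $J$. For small $\rho$ and $\mu$, induction shows that the orbit stays over $J'$ with $Z_i$ small, so (28) holds at every stride.

Finally put $V=|\tilde a|+2BZ/(1-\varrho)$. For small $\mu$, (28) gives $V^+\le(1-c\mu^n/2)\,V$. ∎

## Appendix C: Stability of the Pitch Map

Expanding the determinant of (13) gives $p_a$. With $A_p=T\sigma\kappa_p$ and $A_\tau=T\sigma\kappa_\tau$,
$$p_a=\lambda^3+(A_p-2-q)\lambda^2+(1+2q+A_\tau-A_p)\lambda-q .$$
By the Jury test (Jury 1964), a real cubic $p=\lambda^3+b_2\lambda^2+b_1\lambda+b_0$ has all its roots inside the unit circle if and only if
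$$p(1)>0,\qquad p(-1)<0,\qquad |b_1-b_0b_2|<1-b_0^2 .$$
Here these conditions read
$$A_\tau>0,\qquad 2A_p-A_\tau<4(1+q),\qquad 0<(1-q)A_p-A_\tau<2(1-q^2).$$
The last upper bound follows from the first two conditions. What remains is (7b). ∎

## Appendix D: The High Gain Limit

At $\epsilon=0$, the quantities $\theta$, $\phi$, $C$ and $R=1+S\ge1-d$ are constant in stance. Put
$$\omega=\Omega+\iota+\ell_p\tilde\phi,\qquad U=\nu-C\omega .$$
Then $N=\kappa_d\omega$, and (3) becomes the linear system
$$x'=-U-C\omega,\qquad U'=X,\qquad I\omega'=CX-R\kappa_d\omega,\qquad X=x-2\zeta(U+C\omega).$$
Variation of constants gives
$$\omega(s)=e^{-R\kappa_ds/I}\omega(0)+\frac CI\int_0^se^{-R\kappa_d(s-t)/I}X(t)\,dt .$$
By Gronwall's inequality, $(x,U,\omega)$ is bounded on bounded intervals, uniformly in $\kappa_d$. Hence
$$\omega=e^{-R\kappa_ds/I}\omega(0)+O(1/\kappa_d),\qquad \int|\omega|\,ds=O(1/\kappa_d).$$
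A second application of Gronwall's inequality shows that $(x,U)$ converges uniformly to the solution of
$$x'=-U,\qquad U'=x-2\zeta U,$$
with the same initial data. For $U(0)<0$, that solution first returns to $x=0$ at $s=\pi/\sqrt{1-\zeta^2}$, where $U=-c_RU(0)>0$.

The same estimates hold for complex initial data and complex $(C,R)$ near real values, along complex time rays near the positive axis, because $\operatorname{Re}(Rs)\ge c|s|$ there. The solutions are holomorphic in all these variables. Cauchy's estimates therefore give convergence of all derivatives, locally uniformly for $s>0$.

Near a state of $\mathcal Z$ that touches down with $\nu<0$, the value $\omega(0)$ is small. So $x'>0$ on an initial interval that does not depend on large $\kappa_d$. Together with uniform convergence, this shows that the first return of $x$ to zero is transversal and close to the limiting one. By the implicit function theorem, the liftoff time and the liftoff values of $\nu$ and $\Omega$ converge in $C^1$. The limits of these values are $-c_RU(0)$ and $-\iota-\ell_p\tilde\phi$.

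The liftoff value of $\xi$ is determined by the angular momentum about the toe,
$$I\Omega+R(\xi+S\Omega)-C(\nu-C\Omega),$$
which is constant under (3) at $\epsilon=0$. So it converges in $C^1$ as well.

On $\mathcal Z$, the limiting stride has $\Omega=0$ at both ends of stance, and $U(0)=\nu(0)$. The jumps therefore satisfy $R\,[\xi]=C\,[\nu]$. Since $\mathbf p=(R,C)$ in the leg frame, the velocity jump is parallel to $\mathbf p$. ∎
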